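# Sharp Bounds for the Loss in Probability of Correct Classification Under Naïve Bayes and Bayesian Network Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much probability of correct classification Naïve Bayes can lose when each class conditional distribution is concentrated at its mode. A bound for this loss was stated by Ekdahl and Koski (2006). We show that it does not hold in general and replace it by the exact worst case. With $d$ features and probability $\varepsilon$ outside the modes, the supremum of the loss is the root $\ell$ of $(1+\ell)-(1+\ell)^{1-1/d}=2\varepsilon$, truncated at one. We solve the same problem for Bayesian network classifiers, where the independence number of the graph takes the place of $d$. For equiprobable classes, and for a small number of classes with distinct modes, the best coefficient of $\varepsilon$ is of smaller order than $d$, and we find it asymptotically.

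**Keywords:** naïve Bayes, Bayesian networks, plug-in classifier, independence number, worst case loss

## 1. Introduction

A classifier built on an approximate probability model may make good decisions even when its probabilities are inaccurate. The standard example is Naïve Bayes, which replaces each class conditional distribution by the product of its marginals (Domingos and Pazzani, 1997). Classifiers based on trees and other Bayesian networks retain part of the dependence (Chow and Liu, 1968; Friedman et al., 1997). The cost of such an approximation is the loss $L$ in probability of correct classification, relative to the Bayes classifier.

Van Ryzin (1966) and Glick (1972) bounded $L$ by the $L^1$ distance between the true and approximate distributions. Bounds in terms of $f$-divergences, tight when the approximation is unrestricted, were obtained by Schlüter et al. (2013) and refined by Yang et al. (2024). For Naïve Bayes with two classes and two binary features, Kuncheva and Hoare (2008) found a tight bound in terms of the dependence between the features.

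Another explanation for the success of Naïve Bayes is concentration. Rish et al. (2001) showed that a distribution with an atom of mass $q$ differs from the product of its $d$ marginals by at most $d(1-q)$ at each point. Ekdahl and Koski (2006) sharpened this estimate, and later studied the distributions that maximize the pointwise difference (Ekdahl and Koski, 2007). Theorem 13 of their 2006 paper asserts that

$$L\le\sum_{c}p_c\max\left(q_c-q_c^d,\;1-q_c\right),\tag{1}$$

where $p_c$ is the prior probability of class $c$ and $q_c$ is the conditional probability of its mode. Put $\varepsilon=\sum_cp_c(1-q_c)$. For $d\ge2$ the right hand side of (1) is at most $(d-1)\varepsilon$, with equality to first order as all $q_c\to1$.

The pointwise estimate behind (1) is correct, but the $L^1$ bound requires its sum over the feature space. The argument therefore gives (1) only with an extra factor equal to the size of that space, and we shall see that (1) itself is false.

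Our main result, Theorem 9, gives the exact worst case loss for every $d$ and $\varepsilon$, both in general and when the modes are distinct. It also covers Bayesian network approximations. In the worst case, a network with independence number $\alpha$ behaves like Naïve Bayes with between $\alpha$ and $\alpha+\frac12$ features, however many features it actually has.

The exact bound is necessarily larger than (1). Under natural additional assumptions, however, we obtain bounds of smaller order. For $k$ equiprobable classes, the best coefficient of $\varepsilon$ is asymptotically $d/\ln\max(d/k,\sqrt d)$, and below a sharp concentration threshold it is at most 2.

## 2. Organization

Section 3 fixes the notation, and Section 4 gives two counterexamples to (1). Section 5 estimates the probability that a network approximation assigns to a mode. Section 6 derives from this a valid bound of the same form as (1), and an entropy bound. The exact worst case is found in Section 7. Section 8 treats few or equiprobable classes, and Section 9 gives a condition under which the dimension plays no role.

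## 3. Notation and Network Plug-In Classifiers

The feature vector $X$ takes values in a finite set $\mathcal X=\times_{i=1}^d\mathcal X_i$. The class $C$ takes $k$ values, with probabilities $p_c>0$. For each class conditional mass function $f(\cdot|c)$ we fix a mode $m_c$, that is, a maximizer, and write

$$q_c=f(m_c|c),\qquad \varepsilon_c=1-q_c,\qquad \varepsilon=\sum_cp_c\varepsilon_c=P(X\ne m_C).$$

For a set $K$ of classes, let $p(K)=\sum_{c\in K}p_c$ and $\varepsilon(K)=\sum_{c\in K}p_c\varepsilon_c$.

**Definition 1** *Let $G$ be a directed acyclic graph on $\{1,\dots,d\}$, in which $i$ has parent set $\pi(i)$. The network approximation of $f(\cdot|c)$ is the mass function*

$$\hat f(x|c)=\prod_{i=1}^d f(x_i|x_{\pi(i)},c).\tag{2}$$

*At a parent configuration of probability zero, any conditional distribution may be chosen. A model consists of the distribution of $(C,X)$, the graph and these choices. It is a Naïve Bayes model if $G$ has no edges.*

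Put $F_c(x)=p_cf(x|c)$ and $\hat F_c(x)=p_c\hat f(x|c)$. We call $\hat F_c(x)$ the score of $c$ at $x$. The Bayes classifier $b(x)$ maximizes $F_c(x)$ over $c$, and the plug-in classifier $\hat b(x)$ maximizes the score. Ties may be broken in any way. The loss is

$$L=P(b(X)=C)-P(\hat b(X)=C)=\sum_x\left[F_{b(x)}(x)-F_{\hat b(x)}(x)\right].\tag{3}$$

**Definition 2** *The independence number $\alpha=\alpha(G)$ is the largest size of a set of vertices no two of which are joined by an edge.*

For Naïve Bayes, $\alpha=d$. If $\alpha=1$, then (2) is the chain rule and $L=0$, so we assume $\alpha\ge2$ throughout.

Every Naïve Bayes model with $\alpha(G)$ features can be *embedded* in $G$. We place its features on a largest independent set and give all other features one-point alphabets. Lower bounds for Naïve Bayes therefore transfer to every graph.

In constructions we specify positive class weights, which become priors after normalization. Normalization affects neither the classifiers nor ratios such as $L/\varepsilon$. In $\{0,1\}^d$ we write $\mathbf 0$ and $\mathbf 1$ for the constant vectors and $\mathbf e_j$ for the unit vectors.

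## 4. Examples of Large Loss Under Naïve Bayes

**Example 1** Take two classes and two binary features, with the following unbalanced version of the exclusive-or distribution.

| $x$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $F_1(x)$ | 0.24 | 0 | 0 | 0.36 |
| $F_2(x)$ | 0 | 0.19 | 0.21 | 0 |
| $\hat F_1(x)$ | 0.096 | 0.144 | 0.144 | 0.216 |
| $\hat F_2(x)$ | 0.09975 | 0.09025 | 0.11025 | 0.09975 |

Each class has a unique mode. The Bayes classifier makes no errors, while Naïve Bayes is correct only at $11$. Thus $L=0.64$, whereas the right hand side of (1) is $0.24+0.19=0.43$.

The failure persists under arbitrarily strong concentration.

**Example 2** On $\{0,1\}^d$, let class 0 have weight one, with mass $1-t$ at $\mathbf 0$ and mass $t<1/2$ at $\mathbf 1$. Add a class that is a point mass at $\mathbf 0$, with weight slightly above $(1-t)^d$. For each $x$ in a set $Y\subseteq\{0,1\}^d\setminus\{\mathbf 0,\mathbf 1\}$, add a point mass at $x$ with weight slightly below $\hat f(x|0)$.

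Naïve Bayes rejects class 0 at $\mathbf 0$ and chooses it on $Y$. Before normalization, $\varepsilon=t$ and the loss is arbitrarily close to

$$(1-t)-(1-t)^d+\hat f(Y|0).\tag{4}$$

For $2\le k\le d+2$, let $Y$ consist of $k-2$ unit vectors and let $t\to0$. This gives models with $k$ classes in which $L/\varepsilon$ approaches $d+k-3$.

## 5. Approximating a Mode by a Bayesian Network

For $0<q\le1$ let

$$g_\alpha(q)=q\exp\left(-(\alpha-1)\frac{1-q}{q}\right).$$

We treat two cases together. **For Naïve Bayes, $h(q)$ denotes $q^\alpha=q^d$. For general networks, $h$ denotes $g_\alpha$.**

In both cases $h$ is strictly increasing and convex, with $h(0+)=0$ and $h(1)=1$. For $g_\alpha$ this follows from $g_\alpha'/g_\alpha=1/q+(\alpha-1)/q^2$ and $g_\alpha''/g_\alpha=(\alpha-1)^2/q^4$. Using also $e^{-u}\ge1-u$ and $e^{-(1-q)/q}\le q$, we have

$$\max\left\{1-\alpha(1-q),\;e^{-\alpha(1-q)/q}\right\}\le g_\alpha(q)\le h(q)\le q^\alpha,\qquad \frac{h'(q)}{h(q)}\ge\frac\alpha q.\tag{5}$$

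For Naïve Bayes, the next lemma is contained in the proof of Theorem 13 of Ekdahl and Koski (2006). What we add is the case of a general graph. Independence numbers control sums of probability ratios in a loosely similar way in online learning (Mannor and Shamir, 2011).

**Lemma 3** *For every class $c$,*

1. $\hat f(m_c|c)\ge h(q_c)$;
2. $\hat f(x|c)\le\varepsilon_c$ *for $x\ne m_c$, and hence $\hat f(x|c)-f(x|c)\le\varepsilon_c$ for all $x$.*

**Proof** We condition on the class and drop it from the notation. Number the vertices so that parents precede children. Every factor $f(m_i|m_{\pi(i)})$ is at least $q$, which proves part 1 for Naïve Bayes.

If $i$ is the first coordinate with $x_i\ne m_i$, then $\hat f(x)\le f(x_i|m_{\pi(i)})\le1-q$. Since also $\hat f(m)-f(m)\le1-q$, part 2 follows.

It remains to prove part 1 for a general graph. Let $Z=\{i:X_i\ne m_i\}$ and

$$u_i=P\left(i\in Z,\ \pi(i)\cap Z=\varnothing\right),\qquad r_i=P\left(Z\cap\{1,\dots,i\}=\varnothing\right).$$

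The members of $Z$ that have no parent in $Z$ form an independent set. Since $Z$ is empty with probability $q$, this gives $\sum_iu_i\le\alpha(1-q)$.

We have $1=r_0\ge\dots\ge r_d=q$. The difference $w_i=r_{i-1}-r_i$ is the probability that $i$ is the least member of $Z$. Hence $w_i\le u_i$ and $\sum_iw_i=1-q$. The probability that $Z$ avoids both $i$ and $\pi(i)$ is at least $r_i$, so

$$\frac1{f(m_i|m_{\pi(i)})}\le1+\frac{u_i}{r_i}=\frac{r_{i-1}}{r_i}\left(1+\frac{u_i-w_i}{r_{i-1}}\right)\le\frac{r_{i-1}}{r_i}\exp\left(\frac{u_i-w_i}{q}\right).$$

Multiplying over $i$ gives $1/\hat f(m)\le q^{-1}\exp((\alpha-1)(1-q)/q)$. ■

## 6. A Classwise Performance Bound

Write $a(c)=\hat b(m_c)$ for the class chosen by the plug-in classifier at the mode of $c$. By Lemma 3,

$$p_ch(q_c)\le\hat F_c(m_c)\le\hat F_{a(c)}(m_c).\tag{6}$$

Define

$$V=\{c:\ b(m_c)=c\ne a(c)\},\qquad T=\{a(c):\ c\in V,\ m_{a(c)}=m_c\}.$$

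Thus $V$ contains the classes that lose their mode through the approximation, and $T$ contains the classes that gain their own mode from a member of $V$. The modes of the classes in $V$ are distinct, since $b(m_c)=c$. The sets $V$ and $T$ are disjoint, since $\hat b(m_a)=a$ for $a\in T$. Let $R$ be the set of remaining classes.

**Lemma 4** *In every model,*

$$L\le\varepsilon+\sum_{c\in V}\left[p_cq_c-F_{a(c)}(m_c)\right],\tag{7}$$

*and consequently*

$$L\le p(V)-p(T)+2\varepsilon(T)+\varepsilon(R).\tag{8}$$

**Proof** The terms of (3) with $x\ne m_{b(x)}$ sum to at most $\sum_c\sum_{x\ne m_c}F_c(x)=\varepsilon$. A term with $x=m_{b(x)}$ vanishes unless $b(x)\in V$. This proves (7).

Every $a\in T$ contributes a subtracted term $p_aq_a$ to (7). Dropping the other subtracted terms gives $L\le\varepsilon+p(V)-\varepsilon(V)-p(T)+\varepsilon(T)$, which is (8). ■

We can now give a valid bound of the form (1). The comparison of true and approximate scores in its proof goes back to Van Ryzin (1966) and Glick (1972).

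**Theorem 5** *In every model,*

$$L\le\sum_cp_c\Big[1-h(q_c)+\min\{1-h(q_c),\,(k-1)\varepsilon_c\}\Big]\le\min(2\alpha,\ \alpha+k-1)\,\varepsilon.$$

*For every graph and every $k\ge2$, the last coefficient is within 2 of the best possible.*

**Proof** By (6), the summand in (7) is at most

$$p_c\left(q_c-h(q_c)\right)+\left[\hat F_{a(c)}(m_c)-F_{a(c)}(m_c)\right].$$

Since $h(q)\le q$, the first terms and $\varepsilon$ together sum to at most $\sum_cp_c(1-h(q_c))$.

For a fixed class $a$, the set $Y=\{m_c:c\in V,\ a(c)=a\}$ has at most $k-1$ points. By Lemma 3, $\hat f(Y|a)-f(Y|a)\le(k-1)\varepsilon_a$. This difference is also at most $1-h(q_a)$, because both distributions put mass at least $h(q_a)$ on $m_a$. Summing over $a$ proves the first inequality, and (5) gives the second.

For the last assertion, embed Example 2 with $d=\alpha$. If $k>\alpha+2$, take the example with $\alpha+2$ classes and add point masses of negligible weight. ■

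Ekdahl and Koski (2006) also related the loss to the conditional entropy. The following bound depends on the distribution through the entropy alone. Logarithms are natural.

**Corollary 6** *In every model,*

$$L\le\frac{2\alpha}{\ln\alpha}\,H(X|C).$$

*As $\alpha\to\infty$, the coefficient is optimal up to a factor $1+o(1)$ for every graph.*

**Proof** Let $H_c=H(X|C=c)$. Every point other than $m_c$ has probability at most $\varepsilon_c$, so $H_c\ge\varepsilon_c\ln(1/\varepsilon_c)$. Also $H_c\ge-\ln q_c\ge\varepsilon_c$.

The first inequality gives $H_c\ge\varepsilon_c\ln\alpha$ when $\varepsilon_c\le1/\alpha$, and $H_c\ge(\ln\alpha)/\alpha$ when $1/\alpha<\varepsilon_c\le1/e$. The second gives $H_c\ge1/e\ge(\ln\alpha)/\alpha$ when $\varepsilon_c>1/e$. Hence

$$1-h(q_c)\le\min(1,\alpha\varepsilon_c)\le\alpha H_c/\ln\alpha,$$

and Theorem 5 gives the bound.

For optimality, use Example 2 with $d=\alpha$, $t=1/(\alpha\ln\alpha)$ and $Y=\{0,1\}^d\setminus\{\mathbf 0,\mathbf 1\}$. Then (4) equals $(2+o(1))\alpha t$, while the conditional entropy before normalization is $(1+o(1))\,t\ln\alpha$. ■

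## 7. The Exact Worst Case Loss

**Definition 7** *Let $\theta_h$ be the solution of $h(\theta_h)=1/2$. Define the continuous nondecreasing function $\Lambda_h$ on $[0,1]$ by*

$$\Lambda_h\left(\frac{1-\theta}{2h(\theta)}\right)=\frac1{h(\theta)}-1\quad(\theta_h\le\theta\le1),\qquad \Lambda_h(\delta)=1\quad(\delta\ge1-\theta_h).$$

*For the function $h(q)=q^s$, with real $s>1$, we write $\Lambda_s$.*

Eliminating $\theta$ shows that, for $\delta\le1-2^{-1/s}$, the value $\Lambda_s(\delta)$ is the unique root $\ell\in[0,1]$ of

$$(1+\ell)-(1+\ell)^{1-1/s}=2\delta.\tag{9}$$

The extremal models will be assembled from distributions for which Lemma 3 is nearly an equality.

**Lemma 8** *Fix $\alpha\ge2$, one of the two cases for $h$, and $\theta\in(1/2,1)$. For each $n\ge2$ there are a graph with independence number $\alpha$, edgeless in the Naïve Bayes case, and numbers $s_n$ and $\eta_n$, with $s_n\to h(\theta)$ and $\eta_n\le1/n$, such that the following holds. For every vector $y$ of symbols, one can use finitely many new symbols to construct a distribution $f_y$, with support $\{y\}\cup D_y$ and $y\notin D_y$, for which*

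1. $f_y(y)=\theta$, $\ \hat f_y(y)=s_n$ *and* $\hat f_y(D_y)=\eta_n$;
2. *if $\hat f_y(x)>0$, then each $x_i$ is either $y_i$ or a new symbol.*

**Proof** In both cases $D_y$ has $n$ points, each of mass $(1-\theta)/n$.

For Naïve Bayes, take new symbols $\sigma_1,\dots,\sigma_n$ and let $D_y$ consist of the vectors $(\sigma_j,\dots,\sigma_j)$. Then $s_n=\theta^\alpha$ and $\eta_n=n((1-\theta)/n)^\alpha\le1/n$.

For general networks, arrange the vertices $(l,j)$ in $\alpha$ rows and $n$ columns. Join two vertices exactly when their columns differ, and direct the edges in lexicographic order, so that the first row comes first. The independence number is $\alpha$. The $j$th point of $D_y$ is obtained from $y$ by replacing every entry of column $j$ by a new symbol $\sigma$. At parent configurations of probability zero, put all conditional mass on the corresponding entry of $y$. Property 2 is then clear.

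The first row is a clique with no other parents, so its factors multiply to its true marginal probability. At $y$ this is $\theta$. For $l\ge2$, the parents of $(l,j)$ meet precisely the columns other than $j$, so the factor of $(l,j)$ at $y$ is $\theta/(\theta+(1-\theta)/n)$. Therefore

$$s_n=\theta\left(1+\frac{1-\theta}{n\theta}\right)^{-n(\alpha-1)}\longrightarrow g_\alpha(\theta).$$

At the $j$th point of $D_y$, the first row contributes $(1-\theta)/n$, and the vertex $(2,j)$ contributes at most $(1-\theta)/(n\theta)\le1/n$. Hence $\eta_n\le1/n$. ■

**Theorem 9** *Fix $\alpha\ge2$. Consider either all Naïve Bayes models with $d=\alpha$ features, with $h(q)=q^d$, or all models whose graph has independence number $\alpha$, with $h=g_\alpha$. The number of classes and the finite alphabets are arbitrary. Let $0\le\delta\le1$.*

1. *The supremum of $L$ over the models with $\varepsilon\le\delta$ is $\Lambda_h(\delta)$.*
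2. *If the modes are required to be distinct, the supremum is $\min\{1,\ \delta/(1-\theta_h)\}$. In this case the upper bound holds even for the error probability $P_e=P(\hat b(X)\ne C)$.*

*In particular, Naïve Bayes always satisfies $L\le\Lambda_d(\varepsilon)$, and with distinct modes it satisfies $L\le P_e\le\varepsilon/(1-2^{-1/d})$.*

**Proof** *Upper bound in part 1.* It suffices to show $L\le\Lambda_h(\varepsilon)$ when $\varepsilon<1-\theta_h$. Choose $\theta\in(\theta_h,1]$ with $\varepsilon=(1-\theta)/(2h(\theta))$. Put $B=h'(\theta)$ and $A=h(\theta)+B(1-\theta)$. By convexity,

$$h(q)\ge A-B(1-q)\quad\text{for all }q,\qquad 0<A\le1.$$

Let $z=\sum_{a\in R}p_a(1-h(q_a))$. Then $z\le p(R)$, and $z\le\alpha\,\varepsilon(R)$ by (5).

Sum (6) over $c\in V$, recalling that these modes are distinct, and group the right hand sides according to $a=a(c)$. A class $a\in T$ contributes at most its total score $p_a$. A class $a\notin T$ contributes only scores at points other than $m_a$, hence at most $p_a(1-h(q_a))$. Thus

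$$\sum_{c\in V}p_ch(q_c)\le p(T)+\sum_{a\in V}p_a\left(1-h(q_a)\right)+z.$$

With $w=p(V)+p(T)+z\le1$, this gives

$$2A\,p(V)-2B\,\varepsilon(V)\le2\sum_{c\in V}p_ch(q_c)\le w.$$

Since $p(V)-p(T)=2p(V)-w+z$, inequality (8) yields

$$L\le\left(\frac1A-1\right)w+\frac{2B}A\,\varepsilon(V)+2\varepsilon(T)+(\alpha+1)\,\varepsilon(R).$$

Next, $\theta^\alpha\ge h(\theta)\ge\frac12\ge(1+1/\alpha)^{-\alpha}$, so $\theta\ge\alpha/(\alpha+1)$. By (5),

$$\frac AB\le\frac\theta\alpha+1-\theta\le\frac2{\alpha+1}.$$

Hence $2B/A\ge\alpha+1>2$. Using $w\le1$ and $2B\varepsilon=A/h(\theta)-1$, we conclude that

$$L\le\frac{1-A+2B\varepsilon}{A}=\frac1{h(\theta)}-1=\Lambda_h(\varepsilon).$$

*Upper bound in part 2.* Let $S=\{c:a(c)\ne c\}$, with complement $\bar S$. Then

$$L\le P_e\le p(S)+\varepsilon(\bar S)=\varepsilon+\sum_{c\in S}p_cq_c.\tag{10}$$

The points $m_c$, $c\in S$, are distinct, and $m_c\ne m_{a(c)}$. Summing (6) over $S$ therefore gives $\sum_{c\in S}p_ch(q_c)\le\sum_ap_a(1-h(q_a))$. By (5),

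$$\sum_{c\in S}p_c\left(2h(q_c)-1\right)\le\alpha\,\varepsilon(\bar S).$$

Convexity gives $2h(q)-1\ge2h'(\theta_h)(q-\theta_h)$, and (5) gives $2h'(\theta_h)\ge\alpha/\theta_h$. It follows that

$$(1-\theta_h)\,p(S)-\varepsilon(S)\le\frac{\alpha\,\varepsilon(\bar S)}{2h'(\theta_h)}\le\theta_h\,\varepsilon(\bar S).$$

This rearranges to $(1-\theta_h)(p(S)+\varepsilon(\bar S))\le\varepsilon$, and (10) completes the bound.

*Lower bound in part 1.* The approximation of a class assigns scores to points where the class never occurs. We place the modes of further classes at these points and repeat.

Fix $\theta\in[\theta_h,1)$, noting that $\theta_h>1/2$, and integers $n,J\ge2$. Using Lemma 8, we construct a tree of classes with generations $0,\dots,J-1$. The classes are created one at a time, each with new symbols that have not been used before.

Generation 0 is a single class with weight one and distribution $f_{y_0}$. Suppose a class outside the last generation has weight $\omega$ and distribution $f_y$. For every $x\notin\{y\}\cup D_y$ with $\hat f_y(x)>0$, give it a child with distribution $f_x$ and weight

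$$(1-1/n)\,\omega\,\hat f_y(x)/s_n.$$

At $x$, the score of the child is strictly smaller than that of its parent. The total weight of the tree is

$$v=\sum_{j=0}^{J-1}r_n^j,\qquad r_n=\left(1-\frac1n\right)\frac{1-s_n-\eta_n}{s_n}.$$

We now add classes that are point masses, which (2) reproduces exactly. For each tree class, with weight $\omega$ and distribution $f_y$, and each $x\in D_y$, add a point mass at $x$ of weight $2\omega\hat f_y(x)$. This weight is positive, because every factor in (2) is positive on the support of $f_y$. Finally, add a point mass at $y_0$ of weight $(1+1/n)s_n$. The added weight is

$$t=2\eta_nv+(1+1/n)s_n.$$

Every tree class is now strictly outscored at every point of its support. The plug-in classifier is therefore correct with probability at most $t/(v+t)$.

By property 2 of Lemma 8, the most recently introduced symbol in any point of $\operatorname{supp}\hat f_y\setminus\{y\}$ belongs to the class with distribution $f_y$. These sets are thus disjoint for different tree classes, and none contains $y_0$. Within each of them, $D_y$ is disjoint from the modes of the children. Hence the true supports of the tree classes are pairwise disjoint, and the Bayes classifier is correct with probability at least $v/(v+t)$. We obtain

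$$L\ge\frac{v-t}{v+t},\qquad\varepsilon=\frac{(1-\theta)v}{v+t}.$$

Let $n\to\infty$, so that $r_n\to r=1/h(\theta)-1\le1$, and then let $J\to\infty$. The ratio $t/v$ tends to $h(\theta)(1-r)=2h(\theta)-1$, also when $r=1$. The lower bound for $L$ therefore tends to $1/h(\theta)-1$, and $\varepsilon$ tends to $(1-\theta)/(2h(\theta))$.

Thus the supremum is at least $\Lambda_h(\delta')$ for every $0<\delta'<\min(\delta,1-\theta_h)$. Continuity gives the claim for $\delta>0$, and the case $\delta=0$ is trivial.

*Lower bound in part 2.* Take $\theta=\theta_h$ and omit the point mass at $y_0$. All modes are then distinct, and $\varepsilon\le1-\theta_h$. The plug-in classifier is correct on weight at most $1+2\eta_nv$, and $v\to J$ as $n\to\infty$. Hence $L$ can be made arbitrarily close to one.

If $0<\delta<1-\theta_h$, multiply all priors by $\delta/(1-\theta_h)$, and give the remaining probability to a point mass at a vector of unused symbols. This multiplies both $L$ and $\varepsilon$ by $\delta/(1-\theta_h)$. ■

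For a single prescribed graph, the theorem determines the worst case to within half a feature.

**Corollary 10** *For every directed acyclic graph $G$ with independence number $\alpha\ge2$, and every $\delta\in[0,1]$,*

$$\Lambda_\alpha(\delta)\le\sup\{L:\text{ models on }G\text{ with }\varepsilon\le\delta\}\le\Lambda_{\alpha+1/2}(\delta).$$

*The smallest $\kappa$ such that $L\le\kappa\varepsilon$ for all models on $G$ is exactly $2\alpha$.*

**Proof** The lower bound follows from Theorem 9 by embedding.

For the upper bound, let $h=g_\alpha$, $\theta\in[\theta_h,1]$ and $u=-\ln\theta$. Since $\theta^\alpha\ge1/2$, we have $u\le1/\alpha$, and so $(\alpha-1)ue^u\le(1-1/\alpha)e^{1/\alpha}\le1$. Therefore

$$-\ln h(\theta)=u+(\alpha-1)(e^u-1)\le\alpha u+\tfrac12(\alpha-1)u^2e^u\le\left(\alpha+\tfrac12\right)u.$$

Put $\ell=1/h(\theta)-1$ and $\delta=(1-\theta)/(2h(\theta))$. The last inequality says $\theta\le(1+\ell)^{-1/(\alpha+1/2)}$, whence

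$$2\delta=(1+\ell)(1-\theta)\ge(1+\ell)-(1+\ell)^{1-1/(\alpha+1/2)}.$$

The left hand side of (9) increases with $\ell$, so $\Lambda_h\le\Lambda_{\alpha+1/2}$ on $[0,1-\theta_h]$. Beyond this interval both functions equal one. Theorem 9 now gives the upper bound.

Finally, $\kappa\le2\alpha$ by Theorem 5, while (9) gives $\Lambda_\alpha(\delta)/\delta\to2\alpha$ as $\delta\to0$. ■

For example, the best coefficient is $2\lceil d/2\rceil$ for a Markov chain on $d\ge3$ features, and $2(d-1)$ for a star, although the two graphs have the same number of edges.

## 8. Bounds for Few or Equiprobable Classes

The models of Section 7 have many classes with very unequal priors. Example 2 shows that a coefficient of order $\alpha$ also occurs with two classes, if they share a mode and have unequal priors. When both possibilities are excluded, the coefficient is of smaller order.

**Theorem 11** *Let $\kappa(G,k)$ be the smallest constant such that $L\le\kappa(G,k)\,\varepsilon$ for all models on $G$ with $k\ge2$ classes and distinct modes.*

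1. *For Naïve Bayes with $k\le d$,*

$$\lambda\le\kappa(G,k)\le\lambda+2,\qquad\text{where}\quad\lambda=\left[\frac d{d-1}\left(\frac{d-1}{k-1}\right)^{1/d}-1\right]^{-1}.$$

2. *For arbitrary graphs, as $\alpha/k\to\infty$,*

$$\kappa(G,k)=(1+o(1))\frac{\alpha}{\ln(\alpha/k)}.$$

**Proof** Put $n=k-1$. Differentiation of the reciprocal shows that

$$\lambda=\max_{0<q\le1}\frac q{1-q+q^d/n},$$

with the maximum attained at $q_*=(n/(d-1))^{1/d}\in(1/2,1]$.

*Upper bound in part 1.* Let $S$ be as in (10), and let $S'=\{c\in S:q_c>1/2\}$. Suppose that $S'$ is nonempty. Choose $c^*\in S'$ maximizing $\hat F_c(m_c)$, and put $a=a(c^*)$.

If $a$ belonged to $S'$, each of its marginals would have a unique maximum at the corresponding coordinate of $m_a$. We would then have $\hat F_a(m_a)>\hat F_a(m_{c^*})\ge\hat F_{c^*}(m_{c^*})$, contrary to the choice of $c^*$. So $a\notin S'$ and $|S'|\le n$.

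By Lemma 3, every $c\in S'$ satisfies $p_cq_c^d\le\hat F_{c^*}(m_{c^*})\le\hat F_a(m_{c^*})\le p_a\varepsilon_a$. Hence

$$\sum_{c\in S'}p_cq_c\le\lambda\sum_{c\in S'}p_c\left(\varepsilon_c+\frac{q_c^d}n\right)\le\lambda\left(\varepsilon(S')+p_a\varepsilon_a\right)\le\lambda\varepsilon.$$

The same bound is trivial if $S'$ is empty. Since $q_c\le\varepsilon_c$ on $S\setminus S'$, inequality (10) gives $L\le(\lambda+2)\varepsilon$.

*Lower bound in part 1.* Let class 0 have weight $1/t$, with mass $1-t$ at $\mathbf 0$ and $t$ at $\mathbf 1$. For $1\le j\le n$, let class $j$ have weight $\omega=(1-t)^d/q_*^d$, with mass $q_*$ at $\mathbf e_j$ and the rest at $\mathbf 1-\mathbf e_j$.

Only class $j$ occurs at $\mathbf e_j$ (if $d=2$, then $n=1$). Its score there is $(1-t)^d$, below the score $(1-t)^{d-1}$ of class 0. Thus, as $t\to0$,

$$\frac L\varepsilon\ge\frac{n\omega q_*}{1+n\omega(1-q_*)}\longrightarrow\lambda.$$

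*Part 2.* With $d=\alpha$ we have $1/\lambda=(1+o(1))\ln(\alpha/k)/\alpha$, so the lower bound follows by embedding.

For the upper bound, put $Q=\sum_{c\in S}p_cq_c$. By (10) we may assume $Q>0$. By (6) and Lemma 3, $p_cg_\alpha(q_c)\le p_{a(c)}\varepsilon_{a(c)}\le\varepsilon$ for $c\in S$. Jensen's inequality, with weights $p_cq_c/Q$, gives

$$k\varepsilon\ge\sum_{c\in S}p_cq_c\,e^{-(\alpha-1)\varepsilon_c/q_c}\ge Q\,e^{-\alpha\varepsilon/Q}.$$

So $u=\alpha\varepsilon/Q$ satisfies $ue^u\ge\alpha/k$. For $\alpha/k\ge e$ this implies $u\ge\ln(\alpha/k)-\ln\ln(\alpha/k)$. Finally, (10) gives $L\le(1+\alpha/u)\varepsilon$. ■

For $d=1000$ and two classes with distinct modes, part 1 gives $L\le128\,\varepsilon$. The first order coefficient in (1) is 999.

For equiprobable classes, no assumption on the modes or on the number of classes is needed.

**Theorem 12** *Let $\kappa_{\mathrm{eq}}(G,k)$ be the smallest constant such that $L\le\kappa_{\mathrm{eq}}(G,k)\,\varepsilon$ for all models on $G$ with $k$ equiprobable classes. As $\alpha\to\infty$, uniformly in $G$ and $k\ge2$,*

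$$\kappa_{\mathrm{eq}}(G,k)=(1+o(1))\frac\alpha{\ln M},\qquad M=\max\left(\alpha/k,\ \sqrt\alpha\right).$$

**Proof** A summand of (7) with $m_{a(c)}=m_c$ equals $(q_c-q_{a(c)})/k\le\varepsilon_{a(c)}/k$. Each class occurs as $a(c)$ in at most one such summand. With $V'=\{c\in V:m_{a(c)}\ne m_c\}$, we therefore have

$$L\le2\varepsilon+\frac1k\sum_{c\in V'}q_c.\tag{11}$$

Since the priors are equal, (6) and Lemma 3 give

$$h(q_c)\le\hat f(m_c|a(c))\le\varepsilon_{a(c)}\qquad(c\in V').\tag{12}$$

Fix $\tau\in(0,1)$. If $h(q_c)\le\tau$, then $q_c\le\alpha\varepsilon_c/\ln(1/\tau)$ by (5).

Now consider the classes $c\in V'$ with $h(q_c)>\tau$ and a given value $a(c)=a$. Their modes are distinct, so by (12) there are at most $\min(k,1/\tau)$ of them, and there are none unless $\varepsilon_a>\tau$. Their number is thus at most $\min(k,1/\tau)\,\varepsilon_a/\tau$. Substitution in (11) gives

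$$L\le\left(2+\frac\alpha{\ln(1/\tau)}+\frac{\min(k,1/\tau)}\tau\right)\varepsilon.$$

Take $\tau=(\ln\alpha)^2/M$. Since $\sqrt\alpha\le M\le\alpha$, we have $\ln(1/\tau)=(1+o(1))\ln M$. Since $M\min(k,M)\le\alpha$, the last term in the parentheses is at most $\alpha/(\ln\alpha)^2$. This proves the upper bound.

For the lower bound, use Naïve Bayes on $\{0,1\}^\alpha$ with $\alpha$ large. Put

$$n=\min\left(k-1,\lfloor\sqrt\alpha\rfloor\right),\qquad t=n/\alpha,\qquad q=(t/5)^{1/\alpha}.$$

Class 0 has mass $1-t$ at $\mathbf 0$ and $t$ at $\mathbf e_1+\dots+\mathbf e_{n+1}$. For $1\le j\le n$, class $j$ has mass $q$ at $\mathbf e_j$ and the rest at $\mathbf 1-\mathbf e_j$. Any remaining classes are point masses at $\mathbf 0$.

Since $t\le1/2$ and $nt\le1$, for $1\le j\le n$ we have

$$\hat f(\mathbf e_j|0)=t(1-t)^n\ge t\,4^{-nt}\ge t/4>\hat f(\mathbf e_j|j).$$

Only class $j$ occurs at $\mathbf e_j$. Using $1-q\le-\ln q$, we get

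$$\frac L\varepsilon\ge\frac{nq}{t+n(1-q)}\ge\frac{q\alpha}{1+\ln(5\alpha/n)}.$$

Here $q\to1$ uniformly and $\alpha/n\le2M$. Embedding completes the proof. ■

## 9. Plug-In Classifiers with a Loss Bound Independent of the Dimension

Ekdahl and Koski (2006, Section 8) obtained zero loss from a margin condition imposed at every point of the feature space. If a loss of order $\varepsilon$ is acceptable, a condition on the mode probabilities alone is enough.

**Corollary 13** *Suppose that the classes are equiprobable, that $\varepsilon_c\le\delta<1$ for all $c$, and that $h(1-\delta)>\delta$. Then $L\le2\varepsilon$.*

*For Naïve Bayes the threshold is sharp. If $(1-\delta)^d<\delta<1/2$, there is a model with two equiprobable classes, binary features and $\varepsilon_1=\varepsilon_2=\delta$, in which $L\ge1/2-\delta$.*

**Proof** For $c\in V'$, inequality (12) would give $h(1-\delta)\le\delta$. So $V'$ is empty, and (11) proves the first assertion.

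For the second, let class 1 have mass $1-\delta$ at $\mathbf 0$ and $\delta$ at $\mathbf e_1$. Let class 2 have mass $1-\delta$ at $\mathbf e_1$ and $\delta$ at $\mathbf 1-\mathbf e_1$. The scores at $\mathbf e_1$ are $\delta/2$ and $(1-\delta)^d/2$. Naïve Bayes therefore chooses class 1 there, at a loss of $(1-2\delta)/2$. ■

By (5), the root of $h(1-\delta)=\delta$ is $(1+o(1))(\ln\alpha)/\alpha$. The corollary thus applies even to some models in which the approximation removes almost all of the probability from every mode.

**Example 3** Take Naïve Bayes with $d=1000$ and any number of equiprobable classes, each with $q_c=0.995$. Since $0.995^{1000}\approx0.0067>0.005$, Corollary 13 gives $L\le0.01$, whatever the dependence between the features. The right hand side of (1) exceeds $0.98$.

## 10. Summary

We have replaced the bound (1) by the exact worst case loss for a given probability outside the modes, both for Naïve Bayes and for Bayesian networks with a given independence number (Theorem 9). For every graph with $\alpha\ge2$, the best linear bound is $L\le2\alpha\varepsilon$ (Corollary 10).

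The models that approach the exact curve use unboundedly many classes and symbols. For a fixed number of classes, the best linear coefficient is determined to within an additive constant 2 (Theorem 5). It is of smaller order than $\alpha$ for few classes with distinct modes and for equiprobable classes (Theorems 11 and 12). For equiprobable classes, the dependence on dimension disappears when every $\varepsilon_c$ is below a threshold of order $(\ln\alpha)/\alpha$ (Corollary 13).
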